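# Conditional distribution function estimation by coefficientwise model selection, up to the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F(x,y)$ be the conditional distribution function of a possibly right censored response $Y$ given $X=x$. Brunel, Comte and Lacour proved an oracle inequality for $F$ in which one model in $x$ serves all values of $y$, and in which the censoring survival function is bounded away from zero. We prove an oracle inequality in which the best model is chosen separately for each coefficient of an expansion in $y$. It implies theirs up to constants and can be smaller by a power of $n$. If some lifetimes reach the end of the estimation interval, it holds for every censoring law. As a first consequence, their rate $n^{-2\alpha/(2\alpha+1)}$ only requires the functions $\mathbb E[\phi(Y)\mid X=\cdot]$, $\phi\in C^\beta$, to be uniformly $\alpha$-regular for some $\beta<\alpha+1/2$. This threshold is sharp. As a second consequence, we find the minimax risk on anisotropic Besov balls up to the end of follow-up, as an explicit function of the censoring law, and attain it adaptively.

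**AMS subject classification.** 62G05, 62N02, 62C20.

**Keywords.** Adaptive estimation. Conditional distribution function. Insufficient follow-up. Minimax rate. Oracle inequality.

## 1. Introduction

Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of a real pair $(X,Y)$. We want to estimate $F(x,y)=\mathbb P(Y\le y\mid X=x)$ on a rectangle $A=A_1\times A_2$. Under right censoring one only observes
$$X_i,\qquad Z_i=Y_i\wedge C_i,\qquad \delta_i=\mathbb 1_{\{Y_i\le C_i\}},$$
where the $C_i$ are i.i.d. and independent of the pairs. Their law $G$ is unknown, and we write $\bar G(y)=\mathbb P(C_1\ge y)$.

Brunel, Comte and Lacour (2008), hereafter BCL, take nested spaces $S_m$ of functions of $x$, of dimension $D_m$, and one large space $\mathcal S_n^{(2)}$ of functions of $y$. Their Theorems 1 and 3 bound the risk of a penalized least squares estimator by
$$C\min_m\Big\{d^2(F,S_m\otimes\mathcal S_n^{(2)})+\frac{D_m}{n}\Big\}+\frac{C'}n. \tag{1}$$
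On a Besov ball of regularity $(\alpha_1,\alpha_2)$ this gives the minimax rate $n^{-2\alpha_1/(2\alpha_1+1)}$, which does not involve $\alpha_2$.

This result has two limitations. First, all frequencies in $y$ are smoothed in the same way in $x$. Yet the noise variance at frequency $k$ is at most of order $k^{-2}$, so high frequencies can afford much larger models. Second, $\bar G$ must be bounded below on $A_2$. This excludes the full follow-up period of a trial with staggered entry.

We remove both limitations with one procedure.

- In Theorem 1, the minimum in (1) moves inside a sum over coefficients in $y$. The rate of BCL then extends to much larger classes, up to a sharp threshold (Corollary 1 and Theorem 2). In a simple location model, no choice of $m$ brings their estimator below $n^{-1/2}$, whereas ours attains $n^{-1+\epsilon}$ with polynomials of sufficiently high degree (Section 4.1).
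- Theorem 3 is an oracle inequality with no condition on $G$. It leads to matching upper and lower bounds on the Besov balls of BCL (Corollary 2 and Theorem 4). For instance, if $A_2=[0,1]$ and $\alpha_2>3/2$, the uncensored rate is attainable if and only if $\int_0^1(1-y)/\bar G(y)\,dy<\infty$. Under heavier censoring, $\alpha_2$ enters the rate.

Later adaptive estimators of $F$ include those of Plancade (2013) for current status data and of Chagny and Roche (2014) for functional covariates. Pic et al. (2023) and Kunkel et al. (2026) obtain regression rates when the regularity of $x\mapsto F(x,\cdot)$ is measured in the norm that defines the loss. Corollary 1 obtains the same rate from regularity in a much weaker norm. Chai et al. (2026) assume instead a compositional structure for the conditional quantile function. For censored data, recent work includes Efromovich (2024) on conditional hazard rates, Bladt et al. (2026) on order constraints, and Musta and Patilea (2026), who work on intervals where the probability of being at risk is bounded below. Without covariates, the Kaplan–Meier estimator near the end of follow-up was studied by Gill (1983) and Chen and Lo (1997). We know of no earlier minimax result for $F$ in that region.

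Several ingredients are borrowed. Regressing each basis coefficient separately on $X$ is the method of Izbicki and Lee (2017) for conditional densities; see also the blockwise shrinkage of Efromovich (2007). The selection argument follows Barron et al. (1999) and BCL, with empirical variances in the penalty, in the spirit of Reynaud-Bouret and Rivoirard (2010). The censoring weights go back to Koul et al. (1981). Predicting each piece of a function from the previous one is akin to the lifting scheme of Sweldens (1998).

Section 2 treats complete data and Section 3 censored data. Section 4 works out two examples, and Section 5 contains the proofs.

## 2. The uncensored case

After an affine change of variables, $A=[0,1]^2$. All functions of $x$, and all responses below, are implicitly multiplied by the indicator that the covariate lies in $[0,1]$. We use the norms
$$\|t\|_n^2=\frac1n\sum_{i=1}^n\int_0^1t^2(X_i,y)\,dy,\qquad \|t\|_f^2=\int\!\!\int_0^1t^2(x,y)\,dy\,P_X(dx),$$
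also for functions of $x$ alone. The distance $d$ refers to $\|\cdot\|_f$, and $|\cdot|$ is the Euclidean norm. We write $z^+=z\vee0$ and assume $n\ge2$. Some statements use the design assumption of BCL:

**[A1]** On $[0,1]$, $X$ has a density with $0<f_0\le f_X\le f_1<\infty$.

### 2.1. Estimation procedure

**Expansion in $y$.** Fix an integer $r\ge0$. Fix also a $C^\infty$ function $\chi\ge0$, supported in $[1/2,2]$, such that $\sum_{j\in\mathbb Z}\chi^2(2^jt)=1$ for $t>0$. For $j\ge0$ put
$$\chi_j(y)=\chi(2^j(1-y)),\quad \tau_j=1-2^{-j-1},\quad I_j=[1-2^{1-j},\tau_j],\quad J_j=[1-2^{2-j},\tau_j].$$
Then $\chi_j$ is supported in $I_j$, and $\sum_{j\ge0}\chi_j^2=1$ on $[0,1)$.

For $u\in L^2(I_j)$, let $Q_ju$ be the polynomial $p$ of degree at most $r$ that minimizes $\|u-\chi_jp\|_{L^2}$. For $h\in L^2[0,1]$, extended by zero, and for $u_j\in L^2(I_j)$, set
$$T_0h=\chi_0h,\qquad T_jh=\chi_j\big(h-Q_{j-1}(\chi_{j-1}h)\big),\qquad \mathcal U\big((u_j)_j\big)=\sum_{j\ge0}\chi_j\Big(u_j+\chi_j\sum_{i<j}Q_iu_i\Big).$$
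Thus $T_jh$ is the error made on $I_j$ by polynomial extrapolation from $I_{j-1}$. The operator $\mathcal U$ rebuilds $h$ from these errors (Lemma 1).

Let $(e_{jk})_{k\ge1}$ be the orthonormal sine basis of $L^2(I_j)$, and define
$$\Psi_{jk}(z)=\langle T_j\mathbb 1_{\{z\le\,\cdot\,\}},e_{jk}\rangle,\qquad F_{jk}(x)=\langle T_jF(x,\cdot),e_{jk}\rangle=\mathbb E[\Psi_{jk}(Y)\mid X=x].$$
We shall see that $\|\Psi_{jk}\|_\infty^2\le C\lambda_{jk}$, where the weights $\lambda_{jk}=2^{-j}k^{-2}$ are summable.

**Selection in $x$.** Consider finitely many linear spaces of bounded functions on $[0,1]$ such that

**[M1]** $\{0\}=S_0\subsetneq S_1\subsetneq S_2\subsetneq\cdots$, with $D_m=\dim S_m<\infty$.

Fix $(j,k)$. The selection rule takes as input a number $B_j\ge1$ and responses $V_1,\dots,V_N$ with $|V_i|\le b:=B_j\|\Psi_{jk}\|_\infty$. In this section,
$$N=n,\qquad B_j=1,\qquad V_i=\Psi_{jk}(Y_i).$$
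Let $P_m$ be the orthogonal projection of $\mathbb R^N$ onto $\{(s(X_i))_{i\le N}:s\in S_m\}$. For $m\ge1$ and $u\in\mathbb R_+^N$, put
$$\ell_j=\log^2(eB_j),\qquad \ell_{jm}=\ell_j+4\log D_m,\qquad h_m=N^{-1}\vee\max_i(P_m)_{ii},$$
$$\Phi_m(u)=\operatorname{tr}(P_m\operatorname{diag}u)+\ell_{jm}\|P_m(\operatorname{diag}u)P_m\|_{\rm op}+\frac{\ell_{jm}}N\sum_iu_i+\ell_{jm}^2b^2h_m.$$
Set $\operatorname{pen}(0)=0$ and $\operatorname{pen}(m)=\kappa_0\Phi_m(V^2)$, where $V^2=(V_i^2)_i$ and $\kappa_0=22000$. We have not tried to optimize this constant. Choose
$$\hat m\in\arg\min_m\big\{|V-P_mV|^2+\operatorname{pen}(m)\big\}, \tag{2}$$
and let $\hat F_{jk}\in S_{\hat m}$ have fitted values $P_{\hat m}V$.

This is done for $2^j\le n$ and $k\le n$. The other $\hat F_{jk}$ are zero. The estimator $\tilde F(x,\cdot)$ is $\mathcal U\big((\sum_k\hat F_{jk}(x)e_{jk})_j\big)$, with its values truncated to $[0,1]$.

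### 2.2. Assumptions on the models

To pass from empirical to integrated norms we use

**[M2]** For some $\phi_1$, all $m$ and all $s\in S_m$: $\ \|s\|_\infty^2\le\phi_1D_m\int_0^1s^2$ and $D_m\le\phi_1n/\log^2n$.

The collections allowed in Theorem 3 of BCL satisfy [M1] and [M2] once $S_0$ is added. For rates of convergence we use the *polynomial collection*. There $S_m$ consists of the piecewise polynomials of degree at most $r$ on $2^{m-1}$ equal cells, for all $m$ such that $D_m\le n/\log^2n$.

### 2.3. Main result

**Theorem 1.** *Under [M1], for every law of $(X,Y)$,*
$$\mathbb E\|\tilde F-F\|_n^2\le C\sum_{j\ge0}\sum_{k\ge1}\min_m\Big\{d^2(F_{jk},S_m)+\lambda_{jk}\frac{D_m}n\Big\}+\frac Cn, \tag{3}$$
*where $C$ depends only on $r$ and $\chi$. If [A1] and [M2] also hold, the same bound is valid for $\mathbb E\|\tilde F-F\|_f^2$, with $C$ depending in addition on $f_0$ and $\phi_1$.*

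Projection in $x$ commutes with $T_j$, so Lemma 1(a) gives
$$\sum_{j,k}d^2(F_{jk},S_m)\le C\,d^2(F,S_m\otimes L^2[0,1]). \tag{4}$$
Taking the same $m$ in every term of (3) therefore yields (1), up to the constants.

To measure the gain, let $|\cdot|_\alpha$ be the seminorm of $B^\alpha_{2,\infty}[0,1]$. Let $C^\beta$ be the Hölder space on $[0,\infty)$, with the convention that $C^1$ consists of the bounded Lipschitz functions. Define $\mathcal W(\alpha,\beta,L)$ as the set of $F$ such that
$$\big|\,\mathbb E[\phi(Y^+)\mid X=\cdot\,]\,\big|_\alpha\le L\|\phi\|_{C^\beta}\quad\text{for all }\phi\in C^\beta\text{ vanishing on }[1,\infty).$$
The condition becomes weaker as $\beta$ grows.

**Corollary 1.** *Assume [A1] and use the polynomial collection. If $0<\alpha<r+1$ and $0<\beta<\alpha+1/2$, then, in either norm,*
$$\sup_{F\in\mathcal W(\alpha,\beta,L)}\mathbb E\|\tilde F-F\|^2=O\big(n^{-2\alpha/(2\alpha+1)}\big).$$
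*If $\beta\ge\alpha+1/2$, the risk is $O(n^{-\alpha/\beta})$ up to a power of $\log n$.*

**Remark 1.** For $\alpha>1/2$ the value $\beta=\alpha\vee1$ is admissible in the first bound. The corresponding class contains the following families, for a suitable $L$.

- The Besov balls of BCL with $\alpha_1=\alpha$, since $\mathbb E[\phi(Y^+)\mid X=x]=-\int_0^1\phi'(y)F(x,y)\,dy$.
- For $\alpha\le1$, the conditional laws that are $\alpha$-Hölder in $x$ for the Wasserstein distance $W_1$.
- The models $Y=g(X,U)\ge0$, with $U$ independent of $X$ and $g(\cdot,u)-g(0,u)$ uniformly bounded in $C^\alpha[0,1]$, by the chain rule. The law of $U$ is arbitrary, so $F$ may be discontinuous.

### 2.4. Lower bound

**Theorem 2.** *Fix a design satisfying [A1], and let $\alpha,\beta,L>0$. There is $c>0$ such that*
$$\inf_{\hat F}\sup_{F\in\mathcal W(\alpha,\beta,L)}\mathbb E\|\hat F-F\|_f^2\ge c\max\big\{n^{-2\alpha/(2\alpha+1)},\,n^{-\alpha/\beta}\big\}.$$

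Hence the threshold $\alpha+1/2$ cannot be raised by any estimator.

## 3. The censored case

BCL assume

**[A2]** $\bar G\ge c_G>0$ on $[0,1]$.

Our main assumption concerns the lifetime instead, and leaves $G$ free:

**[A2′]** $\mathbb P(Y\ge1)\ge s_0>0$.

The number $s_0$ need not be known.

### 3.1. Estimation procedure

Let $N=\lfloor n/2\rfloor$. Observations $N+1,\dots,2N$ form an auxiliary sample. On that sample, let $R(u)=\#\{i:Z_i\ge u\}$, and let $\hat K$ be the left-continuous Kaplan–Meier estimator of $K(u)=\mathbb P(Y\ge u)$. Put
$$B(u)=\frac{N+1}{R(u)+1},\qquad w(u)=\hat K(u)B(u),\qquad B_j=B(\tau_j). \tag{5}$$
Since $\mathbb P(Z_1\ge u)=K(u)\bar G(u)$, the weight $w$ estimates $1/\bar G$. We apply the procedure of Section 2.1 to
$$V_i=\delta_i\,w(Z_i)\,\Psi_{jk}(Z_i),\qquad i\le N.$$

To cover [A2] without [A2′], we also allow the choice
$$w=1/(\hat G\vee c_G),\qquad B_j=1/c_G, \tag{6}$$
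where $\hat G$ is the left-continuous Kaplan–Meier estimator of $\bar G$ from the auxiliary sample.

### 3.2. Risk bound

Let $g_j=\bar G(\tau_j)$ and $p_j(x)=\mathbb P(Y^+\in J_j\mid X=x)$. Set $v_j(0)=0$ and, for $D\ge1$,
$$v_j(D)=\frac{D+\log^4(e/g_j)}{ng_j}\Big(\|p_j\|_f+\frac{\log^4n}{ng_j}\Big),$$
with $v_j(D)=\infty$ if $g_j=0$.

**Theorem 3.** *Assume [A1], [M1] and [M2]. Let $\|\cdot\|$ be either $\|\cdot\|_n$ or $\|\cdot\|_f$.*

*(i) Under [A2′], with the weights (5), for every censoring law,*
$$\mathbb E\|\tilde F-F\|^2\le C\sum_{j\ge0}\sum_{k\ge1}\min_m\big\{d^2(F_{jk},S_m)+\lambda_{jk}\,v_j(D_m)\big\}+\frac Cn. \tag{7}$$
*The constant $C$ depends only on $r,\chi,f_0,\phi_1,s_0$.*

*(ii) Under [A2], with the weights (6), the risk is bounded by the right side of (3), with $C$ depending only on $r,\chi,f_0,\phi_1,c_G$.*

Part (ii) contains Theorem 3 of BCL up to constants. In part (i), the model $S_0$ carries no variance term, however small $g_j$ is. Choosing it at all levels beyond some $J$ amounts to extrapolating $F(x,\cdot)$ by a polynomial.

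We now turn to rates. Let $\mathcal B$ be the set of conditional distribution functions that satisfy [A2′], for a given $s_0<1$, and $\|F\|_{B^{(\alpha_1,\alpha_2)}_{2,\infty}(A)}\le L$. Up to equivalence of norms, the second condition says that $F$ is bounded in $L^2(A)$, and that its differences of order $r+1$ and step $t$ in direction $i$ have $L^2$ norm at most $Lt^{\alpha_i}$. We assume $0<\alpha_1<r+1$ and $1/2<\alpha_2<r+1$.

For a censoring law with $\bar G>0$ on $[0,1)$, define
$$\pi_j=2^{-j}\sum_{i=0}^j2^{i(3/2-\alpha_2)},\qquad \Gamma_J=\sum_{j=0}^J\frac{2^{-j}\pi_j}{g_j},$$
$$r_n(G)=\min_{J\ge0}\max\Big\{4^{-J\alpha_2},\ (\Gamma_J/n)^{2\alpha_1/(2\alpha_1+1)}\Big\}. \tag{8}$$

**Corollary 2.** *Assume [A1], and use the polynomial collection with the weights (5). For $n$ large enough and every $G$ such that $r_n(G)\le(\log n)^{-8\alpha_1}$, in either norm,*
$$\sup_{F\in\mathcal B}\mathbb E\|\tilde F-F\|^2\le C\,r_n(G),$$
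*where $C$ depends neither on $n$ nor on $G$.*

The proviso only excludes logarithmically slow rates. It holds for large $n$ whenever $\bar G(y)$ is bounded below by a multiple of some power of $1-y$. The estimator uses none of $\alpha_1,\alpha_2,L,s_0,f_X,G$.

### 3.3. Lower bound

**Theorem 4.** *Fix a design satisfying [A1]. There is $c>0$ such that, for every $n$ and every $G$ with $r_n(G)\le1$,*
$$\inf_{\hat F}\sup_{F\in\mathcal B}\mathbb E\|\hat F-F\|_f^2\ge c\,r_n(G).$$
*The infimum includes estimators that know $G$ and $f_X$.*

In particular, the rate $n^{-2\alpha_1/(2\alpha_1+1)}$ is attainable on $\mathcal B$ if and only if $\sup_J\Gamma_J<\infty$. For $\alpha_2\ne3/2$ this condition reads
$$\int_0^1\frac{(1-y)^{\gamma_*-1}}{\bar G(y)}\,dy<\infty,\qquad\text{where }\gamma_*=\min(2,\alpha_2+1/2).$$

## 4. Examples

### 4.1. A location model

Let $X$ be uniform on $[0,1]$ and $Y=(X+\xi)/2$, where $\xi$ is an independent Bernoulli$(1/2)$ variable. There is no censoring. By Remark 1, the risk of $\tilde F$ is $O(n^{-2\alpha/(2\alpha+1)})$ for every $\alpha<r+1$. A single model cannot achieve this.

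**Proposition 1.** *In this example, let $\hat F_m$ be the BCL estimator on $S_m\otimes\mathcal S_n^{(2)}$, where the $S_m$ are any nested spaces and $\mathcal S_n^{(2)}$ contains the constants. For $n$ large enough,*
$$\mathbb E\min_m\|\hat F_m-F\|_n^2\ge c\,n^{-1/2}.$$

### 4.2. Staggered entry

If subjects enter at a time $E\in[0,1]$ and the study closes at time $1$, the censoring time is $1-E$. Suppose that $\mathbb P(E\le t)\asymp t^\gamma$ with $\gamma>0$. Then $\bar G(y)\asymp(1-y)^\gamma$ and [A2] fails. For $\alpha_2\ne3/2$, formula (8) gives the minimax rate
$$r_n(G)\asymp\begin{cases}n^{-2\alpha_1/(2\alpha_1+1)},&\gamma<\gamma_*,\\[2pt] (n/\log n)^{-2\alpha_1/(2\alpha_1+1)},&\gamma=\gamma_*,\\[2pt] n^{-2/\left(2+\frac1{\alpha_1}+\frac{\gamma-\gamma_*}{\alpha_2}\right)},&\gamma>\gamma_*.\end{cases}$$
Uniform entry ($\gamma=1$) never changes the rate. An entry density growing linearly from zero ($\gamma=2$) costs exactly the displayed logarithmic factor when $\alpha_2>3/2$.

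## 5. Proofs

The constants $c$ and $C$ may change from line to line.

### 5.1. The expansion in $y$

**Lemma 1.** *The following hold, in Lebesgue $L^2$ norms.*

*(a) $\mathcal U((T_jh)_j)=h$ on $[0,1)$, $\ \sum_j\|T_jh\|^2\le C\|h\|^2$, and $\|\mathcal U((u_j)_j)\|^2\le C\sum_j\|u_j\|^2$.*

*(b) For $j\ge2$, $\|T_jh\|\le C\inf_{\deg p\le r}\|h-p\|_{L^2(J_j)}$.*

*(c) $\Psi_{jk}(z)=\Psi_{jk}(z^+)$, and this vanishes unless $z^+\in J_j$. On $[0,\infty)$, $|\Psi_{jk}^{(l)}|\le C_l\lambda_{jk}^{1/2}(2^jk)^l$ for every $l\ge0$.*

*Proof.* Since $Q_j(\chi_jp)=p$ for polynomials of degree at most $r$, the sum $\sum_{i<j}Q_iT_ih$ telescopes to $Q_{j-1}(\chi_{j-1}h)$. Hence $\mathcal U((T_jh)_j)=\sum_j\chi_j^2h=h$.

By scaling and equivalence of norms on polynomials, $|Q_iu|\le C2^{i/2}\|u\|$ on $[1-2^{1-i},1]$. It follows that
$$\|T_jh\|\le C\|h\|_{L^2(J_j)},\qquad \|\chi_j^2Q_iu_i\|\le C2^{-(j-i)/2}\|u_i\|\quad(i<j).$$
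The intervals $J_j$ have bounded overlap, so (a) follows from Young's convolution inequality. Statement (b) follows because, for $j\ge2$, we have $J_j\subset[0,1]$ and $T_j$ annihilates polynomials.

Write $\langle T_jh,e_{jk}\rangle=\int h\psi_{jk}$, so that $\Psi_{jk}(z)=\int_{z^+}^\infty\psi_{jk}$. In the variable $t=2^j(1-y)$,
$$2^{-j/2}\psi_{jk}=\chi(t)e_k(t)-\chi^2(t/2)q_k(t),$$
where the second term is absent for $j=0$. Here $(e_k)$ is the sine basis of $[1/2,2]$, up to signs. The coefficients of the polynomial $q_k$ are fixed linear combinations of the moments $\int t^l\chi e_k$, $l\le r$.

Integration by parts shows that these moments, and the integrals of $\chi e_k$ over intervals, are $O(1/k)$. This gives the bound in (c) for $l=0$. Differentiation gives it for $l\ge1$. Finally, $\psi_{jk}$ is supported in $J_j$ and has integral zero for $j\ge1$. ∎

### 5.2. One coefficient

Fix $(j,k)$. Let $\mathbb E'$ be the expectation given $X_1,\dots,X_N$ and all observations of index larger than $N$. Under this conditioning the $V_i$ are independent. Put $\sigma_i^2=\mathbb E'V_i^2$ and $v^2=N^{-1}\sum_i\sigma_i^4$.

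**Lemma 2.** *Let $m\ge1$, and write $P,\Phi,\ell,h$ for $P_m,\Phi_m,\ell_{jm},h_m$. Then*
$$\mathbb E'\big(|P(V-\mathbb E'V)|^2-384\,\Phi(\sigma^2)\big)_++\mathbb E'\big(\Phi(\sigma^2)-7\,\Phi(V^2)\big)_+\le Cb^2e^{-\ell/2}, \tag{9}$$
$$\Phi(V^2)\le b^2(D_m+3\ell^2),\qquad \mathbb E'\Phi(V^2)\le C\big\{(Nh+\ell^2)v+\ell^2b^2h\big\}. \tag{10}$$

*Proof.* We use Talagrand's inequality in the following form, which follows from Theorem 1.1 of Klein and Rio (2005). Let $W$ be a countable supremum of sums of independent centered terms bounded by $M$, each sum having variance at most $\nu$. Then $W\le2\mathbb EW+\sqrt{2\nu s}+4Ms$ with probability at least $1-e^{-s}$.

Apply this to $W=|P(V-\mathbb E'V)|$, which is a supremum over unit vectors $a$ in the range of $P$. Such vectors satisfy $a_i^2\le P_{ii}\le h$. We may thus take $M=2b\sqrt h$ and $\nu=\|P(\operatorname{diag}\sigma^2)P\|_{\rm op}\le b^2$. Also $(\mathbb E'W)^2\le\operatorname{tr}(P\operatorname{diag}\sigma^2)$. With $s=\ell+t$ we get
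$$W^2\le384\,\Phi(\sigma^2)+384\,b^2(t+t^2)$$
outside an event of probability $e^{-\ell-t}$. Integrating in $t$ bounds the first term of (9).

Next choose such a vector $a$ with $\sum_ia_i^2\sigma_i^2=\nu$ (take $a=0$ if $P=0$), and let
$$\mathcal L(u)=\sum_i(P_{ii}+\ell a_i^2+\ell/N)u_i.$$
Then $\mathcal L(u)+\ell^2b^2h\le\Phi(u)$, with equality at $u=\sigma^2$. The summands of $\mathcal L(V^2)$ lie in $[0,M']$, where $M'=3\ell hb^2$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E'e^{-\mathcal L(V^2)/M'}\le e^{-\mathcal L(\sigma^2)/(2M')}.$$
By Markov's inequality, $\mathcal L(\sigma^2)\le2\mathcal L(V^2)+2M'(\ell+t)$ outside an event of probability $e^{-\ell-t}$. In that case $\Phi(\sigma^2)\le7\Phi(V^2)+6\ell b^2t$. Integrating in $t$ proves (9).

The first bound in (10) is immediate. For the second, the trace term has mean at most $Nhv$, and $N^{-1}\sum_i\sigma_i^2\le v$. Bounding the operator norm by the Frobenius norm and using $\sum_lP_{il}^2=P_{ii}$, we get
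$$\mathbb E'\|P(\operatorname{diag}V^2)P\|_{\rm op}^2\le\sum_{i,l}P_{il}^2\sigma_i^2\sigma_l^2+b^2\sum_iP_{ii}^2\sigma_i^2\le Nhv^2+b^2h\cdot Nhv.$$
The arithmetic-geometric mean inequality completes the proof. ∎

Let $\theta=(F_{jk}(X_i))_{i\le N}$, $\hat\theta=P_{\hat m}V$ and $\varepsilon=V-\theta$. By (2), for every $m$,
$$|\hat\theta-\theta|^2\le|P_m\theta-\theta|^2+2\langle\varepsilon,\hat\theta-P_m\theta\rangle+\operatorname{pen}(m)-\operatorname{pen}(\hat m).$$
By nestedness, the middle term is at most $4|P_{m\vee\hat m}\varepsilon|^2+\frac12|\hat\theta-\theta|^2+\frac12|P_m\theta-\theta|^2$. Since $\operatorname{pen}(m\vee\hat m)\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)$,
$$|\hat\theta-\theta|^2\le3|P_m\theta-\theta|^2+4\operatorname{pen}(m)+2\max_{m'\ge1}\big(4|P_{m'}\varepsilon|^2-\operatorname{pen}(m')\big)_+.$$

With estimated weights, $\varepsilon$ is not centered. We measure the part of its mean that the penalty does not cover by
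$$\Theta=\Big(|\mathbb E'V-\theta|^2-\frac{\ell_j}N\sum_i\sigma_i^2-\frac{\ell_j^2b^2}N\Big)_+.$$
Then
$$4|P_{m'}\varepsilon|^2\le8|P_{m'}(V-\mathbb E'V)|^2+8\Phi_{m'}(\sigma^2)+8\Theta.$$
We have $\kappa_0\ge8\cdot385\cdot7$, and
$$\sum_{m'\ge1}b^2e^{-\ell_{jm'}/2}\le C\lambda_{jk}B_j^2e^{-\frac12\log^2(eB_j)}\sum_{m'\ge1}D_{m'}^{-2}\le C\lambda_{jk}.$$
Hence (9) gives, for every $m\ge0$,
$$\mathbb E'|\hat\theta-\theta|^2\le3|P_m\theta-\theta|^2+4\mathbb E'\operatorname{pen}(m)+C\lambda_{jk}+16\Theta. \tag{11}$$

### 5.3. Proof of Theorem 1

By Lemma 1(a), in either norm,
$$\|\tilde F-F\|^2\le C\sum_{j,k}\|\hat F_{jk}-F_{jk}\|^2.$$
The indices with $2^j>n$ or $k>n$ contribute at most $C/n$, because $F_{jk}^2\le C\lambda_{jk}$.

Without censoring, $\Theta=0$ and $\ell_j=1$, so (10) gives $\operatorname{pen}(m)\le C\lambda_{jk}D_m$. Moreover $\mathbb E|P_m\theta-\theta|^2\le Nd^2(F_{jk},S_m)$. Dividing (11) by $N=n$ and summing proves (3).

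Now assume [A1] and [M2]. The rest of the argument applies to censored data as well. Let $\|\cdot\|_N$ be the empirical norm on the first $N$ observations. Let $\Omega$ be the event that, for all $s$ in the largest model, both $\|s\|_N^2$ and $\|s\|_n^2$ lie between $\frac12\|s\|_f^2$ and $\frac32\|s\|_f^2$.

The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most $M$, whose mean is the identity. Its spectrum lies in $[1/2,3/2]$ with probability at least $1-2De^{-1/(10M)}$. Apply this to the Gram matrices of a $\|\cdot\|_f$-orthonormal basis of the largest model. Here $M\le\phi_1D/(f_0N)\le C/\log^2n$, so $\mathbb P(\Omega^c)\le C/n$.

On $\Omega$, the identity $(P_m)_{ii}=\sup_{s\in S_m}s^2(X_i)/(N\|s\|_N^2)$ gives
$$Nh_m\le CD_m. \tag{12}$$
Let $s$ be the $\|\cdot\|_f$-projection of $F_{jk}$ on $S_m$. On $\Omega$, in either norm,
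$$\|\hat F_{jk}-F_{jk}\|^2\le2\|s-F_{jk}\|^2+C\|s-F_{jk}\|_N^2+C\|\hat F_{jk}-F_{jk}\|_N^2.$$
On $\Omega^c$ the loss of $\tilde F$ is at most $1$. So for any deterministic choice $m=m(j,k)$, (11) yields
$$\mathbb E\|\tilde F-F\|^2\le C\sum_{2^j\le n,\;k\le n}\Big\{d^2(F_{jk},S_m)+\frac{\mathbb E[\operatorname{pen}(m)\mathbb 1_\Omega]+\mathbb E\Theta}N\Big\}+\frac Cn. \tag{13}$$
This proves the second assertion. ∎

### 5.4. Proof of Theorem 3

Put $\rho=w\bar G$. By independence of the censoring,
$$\mathbb E'V_i=\int\Psi_{jk}(u)\rho(u)\,F(X_i,du),\qquad \sigma_i^2=\int\Psi_{jk}^2(u)w^2(u)\bar G(u)\,F(X_i,du).$$
Jensen's inequality gives
$$|\mathbb E'V-\theta|^2\le\sum_i\int\Psi_{jk}^2(u)(\rho(u)-1)^2F(X_i,du). \tag{14}$$
The next lemma shows that the penalty absorbs this error, uniformly in $G$.

**Lemma 3.** *Assume [A2′] and use (5). Fix $u\le1$, and evaluate all functions at $u$. Then $\mathbb E(B\bar G)^q\le q!\,s_0^{-q}$ for every integer $q\ge1$. Moreover, with $\ell=\log^2(eB)$,*
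$$\Xi(u)=\big(N(\rho-1)^2-\ell w^2\bar G-\ell^2B^2/N\big)_+$$
*satisfies $\mathbb E\,\Xi(u)\le C$, where $C$ depends only on $s_0$.*

*Proof.* If $\bar G=0$, then $\rho=0$, $B=N+1$ and $\Xi=0$. Otherwise put $\mu=N\bar G$ and $H=K\bar G$. The variable $R$ is binomial with parameters $(N,H)$, so
$$\mathbb E\frac1{(R+1)^q}\le\mathbb E\frac{q!}{(R+1)\cdots(R+q)}\le\frac{q!}{((N+1)H)^q}.$$
This is the moment bound.

*Step 1. For $0<\eta\le1$,*
$$\mathbb P(|\rho-1|>\eta)\le Ce^{-c\mu\eta^2}. \tag{15}$$
We may assume that $\mu\eta^2$ is large. Write $\rho=(\hat K/K)\,BH$. By Bernstein's inequality for $R$, we have $|BH-1|\le\eta/3$ and $R\ge NH/2$ outside an event of probability $2e^{-c\mu\eta^2}$. It remains to control $\hat K/K$.

Suppose first that $Y$ has a continuous law, with cumulative hazard $\Lambda$. Let $M$ be the counting process of the observed failures in the auxiliary sample, minus $\int R\,d\Lambda$. On $\{R(u)\ge NH(u)/2\}$, the Duhamel formula (Gill, 1980) reads
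$$\frac{\hat K(u)}{K(u)}-1=-\int_{s<u}\frac{\hat K(s)}{K(s)}\,\frac{\mathbb 1_{\{R(s)\ge NH(u)/2\}}}{R(s)}\,dM(s).$$
The right side is the terminal value of a martingale. Its jumps and its predictable variation are at most $C/\mu$, because $K\ge s_0$ and $\Lambda(u)\le\log(1/s_0)$.

A martingale with jumps at most $a$ and predictable variation at most $\nu$ exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2(\nu+at))\}$ (van de Geer, 1995, Lemma 2.1). Taking $t=\eta/3$ proves (15) in the continuous case.

For a general distribution function $F_Y$, write $Y_i=F_Y^{-1}(U_i)$ with $U_i$ uniform, and censor $U_i$ by $F_Y(C_i)$. The indicators $\delta_i$ are unchanged. The factors belonging to tied failures telescope, so the new Kaplan–Meier estimator at $1-K(u)$ equals $\hat K(u)$. The new risk set at that point has at least $R(u)$ members. The same martingale argument therefore applies.

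*Step 2.* Let $T=N\wedge(1/\bar G)$. From (15) and $\mathbb E\rho^8\le C$ we obtain
$$N\{\mathbb E(\rho-1)^4\}^{1/2}\le CN(1\wedge\mu^{-1})=CT.$$
By the Cauchy–Schwarz inequality, it suffices to prove $\mathbb P(\Xi>0)\le CT^{-2}$ for large $T$. We use the binomial bound $\mathbb P(R\ge a)\le2^{-a}$, valid for $a\ge6\mu$.

Put $\zeta=\frac14\log^2T$. If $\ell<\zeta$, then $R+1>N/\sqrt T$. Since $\mu\le N/T$ and $N\ge T$, this has probability at most $2^{1-\sqrt T}$.

If $\ell\ge\zeta$ and $\Xi>0$, then
$$(\rho-1)^2>\frac{\zeta\rho^2}\mu+\frac{\zeta^2}{(R+1)^2}.$$
There are two cases.

- If $\mu\le\zeta/8$, the inequality $(\rho-1)^2\le\rho^2+1$ forces $R+1>\zeta$. This has probability at most $2^{1-\zeta}$.
- If $\mu>\zeta/8$, we must have $|\rho-1|>\frac18\sqrt{\zeta/\mu}$. Indeed, otherwise $\rho\ge1/2$ and the first term on the right is already too large. By (15), this has probability at most $Ce^{-c\zeta}$.

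All three probabilities are $O(T^{-2})$. ∎

*Proof of (i).* On the support of $\Psi_{jk}$ we have $B(u)\le B_j$. Hence (14) gives
$$\Theta\le\frac1N\sum_i\int\Psi_{jk}^2(u)\,\Xi(u)\,F(X_i,du),$$
and $\mathbb E\Theta\le C\lambda_{jk}$ by Lemma 3 and the independence of the two subsamples.

It remains to bound the expected penalty when $m\ge1$ and $g_j>0$. For $u\le\tau_j$, Lemma 3 gives $\{\mathbb Ew^4(u)\}^{1/2}\bar G(u)\le C/g_j$. By Minkowski's inequality and Lemma 1(c),
$$(\mathbb Ev^2)^{1/2}\le C\lambda_{jk}\|p_j\|_f/g_j.$$
Lemma 3 also gives $\mathbb Eb^2\le C\lambda_{jk}/g_j^2$. Since $\log(eB_j)\le\log(e/g_j)+g_jB_j$, it gives $(\mathbb E\ell_j^4)^{1/2}\le C\log^4(e/g_j)$ as well. Finally, $\ell_{jm}^2\le C(D_m+\ell_j^2)$ and $\ell_{jm}^2\le C\log^4n$.

Inserting these bounds and (12) in (10), and using the Cauchy–Schwarz inequality, we get
$$N^{-1}\mathbb E[\operatorname{pen}(m)\mathbb 1_\Omega]\le C\lambda_{jk}v_j(D_m).$$
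Now (13) proves (7).

*Proof of (ii).* By (10), $\operatorname{pen}(m)\le C\lambda_{jk}D_m$. In view of (13) and (14), it suffices to show that $\int_{u\le1}\mathbb E(\rho(u)-1)^2P_Y(du)\le C/N$. Note that $|\rho-1|\le|\hat G-\bar G|/c_G$.

The risk set for censoring has size $R'(s)=\#\{i:Y_i>s,\ C_i\ge s\}$. On $\{R(u)>0\}$, the Duhamel formula expresses $\hat G(u)-\bar G(u)$ as a martingale integral over $s<u$. Its integrand is bounded by $\mathbb 1_{\{R'>0\}}/R'$, and its integrator has predictable variation at most $R'\,dG/\bar G$. Since
$$\mathbb E\big[\mathbb 1_{\{R'(s)>0\}}/R'(s)\big]\le\frac2{Nc_G\,\mathbb P(Y>s)},$$
we obtain
$$\mathbb E(\hat G(u)-\bar G(u))^2\le\frac2{Nc_G^2}\int_{s<u}\frac{dG(s)}{\mathbb P(Y>s)}+e^{-Nc_GK(u)}.$$
Integrate with respect to $P_Y$. By Fubini's theorem, the first term gives at most $2/(Nc_G^2)$. The second gives at most $1/(Nc_G)$, because $K(Y)$ is stochastically larger than a uniform variable. ∎

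### 5.5. Proofs of Corollaries 1 and 2

We use Whitney's inequality in averaged form (DeVore and Lorentz, 1993, Chapter 6). For an interval $I$,
$$\inf_{\deg p\le r}\|h-p\|^2_{L^2(I)}\le\frac C{|I|}\int_0^{|I|}\|\Delta_t^{r+1}h\|_{L^2}^2\,dt, \tag{16}$$
where only differences that stay in $I$ are counted. Summing over cells gives $d(h,S_m)\le C|h|_\alpha D_m^{-\alpha}$.

*Proof of Corollary 1.* Write $\omega=2^jk$ and $a=2\beta/(2\alpha+1)$. By Lemma 1(c), $\|\Psi_{jk}\|_{C^\beta}\le C\lambda_{jk}^{1/2}\omega^\beta$. Therefore
$$d^2(F_{jk},S_m)\le C\lambda_{jk}\,\omega^{2\beta}D_m^{-2\alpha}.$$
Let $t_n=n^{\alpha/\beta}(\log n)^{-(2\alpha+1)/\beta}$. For $\omega\le t_n$, the collection contains a model with $D_m\asymp(n\omega^{2\beta})^{1/(2\alpha+1)}$, and we choose it. For $\omega>t_n$ we take $m=0$. Then (3) is at most
$$Cn^{-2\alpha/(2\alpha+1)}\sum_{\omega\le t_n}\lambda_{jk}\omega^a+C\sum_{\omega>t_n}\lambda_{jk}+\frac Cn.$$
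The second sum is $O(t_n^{-1}\log n)$. The first sum is bounded if $a<1$, and is $O(t_n^{a-1}\log^2n)$ if $a\ge1$. Since $a<1$ is equivalent to $\alpha/\beta>2\alpha/(2\alpha+1)$, both assertions follow. ∎

*Proof of Corollary 2.* Apply (16) in each variable and integrate in the other. With (4) and Lemma 1(b), this gives, for $F\in\mathcal B$,
$$\sum_{j,k}d^2(F_{jk},S_m)\le CD_m^{-2\alpha_1},\qquad \sum_k\|F_{jk}\|_f^2\le C4^{-j\alpha_2}.$$

Next we show that $\|p_j\|_f\le C\pi_j$. We may assume $j\ge3$. For a unit vector $\varphi\in L^2[0,1]$, the right-continuous function $y\mapsto\int\varphi(x)F(x,y)\,dx$ is bounded in $B^{\alpha_2}_{2,\infty}$, hence in the Hölder–Zygmund space $B^{\alpha_2-1/2}_{\infty,\infty}$. Its modulus of continuity at $t$ is therefore at most $Ct^{\alpha_2-1/2}$, $Ct\log(e/t)$ or $Ct$, according as $\alpha_2<3/2$, $\alpha_2=3/2$ or $\alpha_2>3/2$. In all three cases $|\int\varphi p_j|\le C\pi_j$, which proves the claim by duality and [A1].

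We also record that
$$\pi_j\le C,\qquad 4^{-j\alpha_2}\le2^{-j}\pi_j^2. \tag{17}$$

Write $r_n=r_n(G)$. Let $J$ be the smallest integer with $4^{-J\alpha_2}\le r_n$, so that $4^{-J\alpha_2}\asymp r_n$. Choose a model of dimension $D\asymp r_n^{-1/(2\alpha_1)}$. It exists because $\Gamma_0\ge1$ gives $D\le Cn^{1/(2\alpha_1+1)}$. By assumption, $D\ge c\log^4n$.

The integer $J$ is at most any minimizer in (8), so $D\Gamma_J/n\le Cr_n$. By (17), for $j\le J$,
$$\frac{D2^{-j}\pi_j}{ng_j}\le Cr_n\le C2^{-j}\pi_j^2,\qquad\text{that is,}\qquad ng_j\pi_j\ge cD.$$
Consequently $\log^4(e/g_j)\le CD$ and $\log^4n/(ng_j)\le C\pi_j$. Thus $v_j(D)\le CD\pi_j/(ng_j)$.

In (7), use this model for $j\le J$ and $S_0$ for $j>J$. The risk is at most
$$C\big(D^{-2\alpha_1}+D\Gamma_J/n+4^{-J\alpha_2}\big)\le Cr_n.\qquad∎$$

### 5.6. Proofs of Theorems 2 and 4

We use Assouad's method (Tsybakov, 2009, Section 2.7) in the following form. Let $F_\epsilon=F_0+\sum_\nu\epsilon_\nu h_\nu$, where $\epsilon_\nu=\pm1$ and the $h_\nu$ have disjoint supports. Suppose that changing one sign moves the law of one observation by at most $1/n$ in squared Hellinger distance. Then the two-point bound, applied on each support and averaged over the signs, gives
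$$\inf_{\hat F}\max_\epsilon\mathbb E\|\hat F-F_\epsilon\|_f^2\ge c\sum_\nu\|h_\nu\|_f^2.$$
Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$.

*Proof of Theorem 2.* Take a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, whose moments of order $0,\dots,\lceil\beta\rceil$ vanish. For $0<\eta\le1$ and $a\le1/2$, consider the conditional densities
$$\eta^{-1}\Big\{\mathbb 1_{[0,\eta]}(y)+a\,\psi(y/\eta)\sum_{l=0}^{D-1}\epsilon_l\varphi(Dx-l)\Big\}.$$
By Taylor's formula, $|\eta^{-1}\int\phi(y)\psi(y/\eta)\,dy|\le C\eta^\beta\|\phi\|_{C^\beta}$. So these laws belong to $\mathcal W(\alpha,\beta,L)$ when $a\eta^\beta D^\alpha$ is small enough.

Changing one sign costs at most $Ca^2/D$ in squared Hellinger distance. The perturbations of the distribution function satisfy $\sum_l\|h_l\|_f^2\asymp a^2\eta$. For a small $c_1>0$, the two choices
$$(\eta,D,a)=\big(1,\lceil n^{1/(2\alpha+1)}\rceil,c_1D^{-\alpha}\big)\qquad\text{and}\qquad(\eta,D,a)=\big(n^{-\alpha/\beta},n,c_1\big)$$
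give the two bounds. ∎

*Proof of Theorem 4.* Let $J$ be the smallest integer with $4^{-J\alpha_2}<r_n$, and let $D=\lceil r_n^{-1/(2\alpha_1)}\rceil$. Then $4^{-J\alpha_2}\asymp r_n$, and (8) forces $\Gamma_J\ge nr_n/D$. For $j\le J$, put
$$E_j=r_n\,\frac{2^{-j}\pi_j}{g_j\Gamma_J}.$$
Using (17), we have
$$\sum_{j\le J}E_j=r_n,\qquad E_j\le\frac{D2^{-j}\pi_j}{ng_j},\qquad E_j\le C4^{-j\alpha_2}\le C2^{-j}\pi_j^2. \tag{18}$$

Let $\vartheta$ be smooth and nonincreasing on $[0,\infty)$, with $\vartheta'=-1$ on $[0,1/2]$ and $\vartheta=0$ on $[1,\infty)$. For $y\in[0,1]$, $0\le j\le J$ and $0\le l<D$, define
$$F_0(y)=c_0\sum_{i\ge0}2^{-i(\alpha_2-1/2)}\vartheta(2^i(1-y)),$$
$$h_{jl}(x,y)=a_j\,\varphi(Dx-l)\,\varphi(2^{j+2}(1-y)-1),\qquad a_j=c_1(2^jE_j)^{1/2}.$$
The remaining mass $1-F_0(1)$ is placed at $y=2$. We choose first $c_0$ and then $c_1$ small.

*The $F_\epsilon$ are distribution functions.* The $h_{jl}$ have disjoint supports, with $y\in(\tau_j,\tau_{j+1})$. On that interval $F_0'\ge c_02^j\pi_j$, whereas $|\partial_yh_{jl}|\le C2^ja_j\le Cc_12^j\pi_j$ by (18). So the density of $F_\epsilon$ is at least $F_0'/2$. For small $c_0$, the survival function stays above $s_0\vee\frac12$ on $[0,1]$.

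*They belong to $\mathcal B$.* Consider differences of order $r+1$ and step $t$. In the variable $y$, the $j$-th term of $F_0$ and the function $\sum_l\epsilon_{jl}h_{jl}$ have differences of $L^2$ norm at most
$$C(c_0+c_1)2^{-j\alpha_2}\min\{1,(2^jt)^{r+1}\}.$$
The sum over $j$ is at most $C(c_0+c_1)t^{\alpha_2}$. In the variable $x$, the difference of $F_\epsilon$ has norm at most
$$Cc_1r_n^{1/2}\min\{1,(Dt)^{r+1}\}\le Cc_1t^{\alpha_1}.$$
Also $\|F_\epsilon\|_{L^2(A)}\le Cc_0$.

*Neighbours are close.* Given $X=x$, the law of $(Z,\delta)$ on $z\in(0,1)$ is $\bar G(z)\partial_zF_\epsilon(x,z)\,dz$ for $\delta=1$, and $(1-F_\epsilon(x,z))\,dG(z)$ for $\delta=0$. Elsewhere it does not depend on $\epsilon$. On $(\tau_j,\tau_{j+1})$, both $\bar G$ and the total mass of $G$ are at most $g_j$. Hence changing $\epsilon_{jl}$ costs at most
$$\frac{Cg_j}D\Big(2^{-j}\frac{(2^ja_j)^2}{c_02^j\pi_j}+a_j^2\Big)\le\frac{Cg_ja_j^2}{c_0D\pi_j}\le\frac{Cc_1^2}{c_0n}\le\frac1n$$
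in squared Hellinger distance, by (17) and (18).

Finally, $\sum_{j,l}\|h_{jl}\|_f^2\ge c\sum_jE_j=c\,r_n$. ∎

### 5.7. Proof of Proposition 1

By Proposition 1 of BCL, the array $(\hat F_m(X_i,\cdot))_i$ is obtained from $(\mathbb 1_{\{Y_i\le\cdot\}})_i$ by projecting on $\mathcal S_n^{(2)}$ in $y$ and applying $P_m$ in $i$. Let $q=\lceil\sqrt n\rceil$.

*Models with $\operatorname{rank}P_m\le q$.* Cut $[0,1/2]$ into $2q$ equal intervals, and let $H_1,\dots,H_{2q}$ be the normalized Haar functions on them. For $y<1/2$ we have $F(x,y)=\frac12\mathbb 1_{\{x/2\le y\}}$. Thus $\langle F(x,\cdot),H_l\rangle$ vanishes unless $x/2$ is in the $l$-th interval, and its square is at least $c/q$ on the middle half of that interval.

With probability tending to one, each middle half contains at least $cn/q$ of the points $X_i/2$. The matrix $(\langle F(X_i,\cdot),H_l\rangle)_{i,l}$ then has $2q$ orthogonal columns of squared norm at least $cn/q^2$. The corresponding matrix for $\hat F_m$ has rank at most $q$. By Bessel's inequality and the Eckart–Young theorem, $\|\hat F_m-F\|_n^2\ge c/q$ for all these models simultaneously.

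*Models with $\operatorname{rank}P_m>q$.* Let $m_0$ be the smallest of them, if there is one. It depends only on the design. Since $\mathcal S_n^{(2)}$ contains the constants, $\big(\int_0^1\hat F_m(X_i,y)\,dy\big)_i=P_m(1-Y_i)_i$. Moreover $Y_i-\mathbb E[Y_i\mid X_i]=\epsilon_i/4$, where the signs $\epsilon_i$ are i.i.d., symmetric and independent of the design. By Jensen's inequality, Pythagoras' theorem and nestedness,
$$\|\hat F_m-F\|_n^2\ge\frac{|P_m\epsilon|^2}{16n}\ge\frac{|P_{m_0}\epsilon|^2}{16n}.$$
Given the design, $|P_{m_0}\epsilon|^2$ has mean $\operatorname{rank}P_{m_0}>q$ and variance at most twice its mean. It therefore exceeds $q/2$ with probability at least $1-8/q$.

Hence $\min_m\|\hat F_m-F\|_n^2\ge cn^{-1/2}$ with probability tending to one. ∎
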